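# Summable errors and convex proximal algorithms with quasi distances: convergence for Lipschitz Riemannian metrics and a converse in dimension at least three

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study an inexact proximal point algorithm for coercive lower semicontinuous convex functions on $\mathbb R^n$, with $\epsilon$-subgradients, summable scalar errors and square summable relative residuals. The regularization is a Finsler quasi distance whose norms are uniformly equivalent to the Euclidean one and Lipschitz in the base point. We prove that, if this quasi distance is Riemannian, the whole sequence converges to a minimizer and minimizers are stable under small errors. No Kurdyka–Łojasiewicz property, geodesic convexity or Hessian structure is required. For $n\ge3$ we prove that stability holds only in the Riemannian case. The same is true of convergence when the norms are symmetric, or when there is a single differentiable asymmetric norm. The main tool is a quadratic counterpart of the length bound for self-contracted curves. As an application, we prove convergence of the subgradient method on a compact convex set with a Lipschitz, point dependent metric.

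**Keywords** Proximal point methods · Inexact algorithms · Quasi distances · Riemannian metrics · Self-contracted curves · Subgradient method

## 1 Introduction

The proximal point method of Martinet (1970) minimizes a convex function $f$ through a sequence of regularized problems. A standard inexact version is

$$\lambda_{k}(x^{k-1}-x^{k})\in\partial_{\epsilon_{k}}f(x^{k}),\qquad \sum_k\epsilon_k<+\infty. \tag{1.1}$$

If $f$ has a minimizer and $\lambda_k$ stays in a compact subset of $(0,+\infty)$, then $\{x^k\}$ converges, see Correa and Lemaréchal (1993). The reason is quasi-Fejér monotonicity: the squared distance to each minimizer decreases up to summable terms.

To model costs of moving that depend on position and direction, Moreno et al. (2012) replaced the Euclidean distance by a quasi distance $q$. They, and later Bento and Soubeyran (2015), proved convergence under the Kurdyka–Łojasiewicz (KL) property, which a convex function may lack (Bolte et al., 2010).

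In 2023, Papa Quiroz, Soubeyran and Oliveira dropped that property and combined quasi distances with the errors of (1.1). For coercive convex functions they showed that accumulation points are minimizers. Their result does not say whether the sequence converges, that is, whether the traveler of their application ever settles.

The two usual approaches do not decide this question. The KL method (Attouch et al., 2013) and the theory of self-contracted curves (Manselli & Pucci, 1991; Daniilidis et al., 2015, 2019; Stepanov & Teplitskaya, 2017) prove finite length. But (1.1) allows steps of order $\sqrt{\epsilon_k}$, so the length can be infinite.

Fejér arguments tolerate such steps, but they need a special geometry. They apply to Bregman distances (Kiwiel, 1997), to geodesically convex functions on Hadamard manifolds (Ferreira & Oliveira, 2002), and to metrics that vary monotonically up to summable factors (Combettes & Vũ, 2013). For a smooth Riemannian metric, the natural Lyapunov functions exist only when the metric is a Hessian (Alvarez et al., 2004). On the loss of contraction and Fejér monotonicity in general norms, see Ohta and Sturm (2012) and Richtárik and Qian (2026).

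In this paper we consider the Lipschitz Finsler quasi distances of Definition 2.1 and coercive lower semicontinuous convex functions. Convexity always has its ordinary, linear meaning. We prove the following.

1. If $q$ is Riemannian, the whole sequence converges. Minimizers are also stable: a sequence starting at one stays close to it when the total error is small (Theorem 5.1).
2. If $n\ge3$ and $q$ is not Riemannian, stability fails for a semialgebraic function, even with $\epsilon_k=O(k^{-2})$ (Theorem 6.1).
3. If $n\ge3$ and the norms are symmetric, or there is a single differentiable asymmetric norm, then convergence for all such functions holds if and only if $q$ is Riemannian (Corollary 6.1).

Our algorithm differs from that of Papa Quiroz et al. (2023) in that its relative tolerance is square summable instead of constant. With a constant tolerance, convergence fails even for the Euclidean distance. It also fails if Lipschitz continuity of the metric is weakened to Hölder continuity.

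The idea behind the first result is the following. In a Riemannian metric, the defect in the Fejér inequality is a line integral along the path, so it is governed by area rather than by length. Theorem 4.1 bounds this area by the squared diameter plus the sum of the errors.

Sect. 2 collects basic facts and Sect. 3 states the problem and the algorithm. Sect. 4 proves the area estimate. Sects. 5 and 6 treat the Riemannian and non-Riemannian cases. Sect. 7 gives applications and Sect. 8 concludes.

## 2 Basic facts

### 2.1 Subdifferentials

For a proper convex function $f$, we write $\varphi\in\partial_\epsilon f(x)$ if
$$f(z)\ge f(x)+\langle\varphi,z-x\rangle-\epsilon\quad\text{for all }z.$$
For a locally Lipschitz function $\phi$, the Clarke subdifferential $\partial^\circ\phi(y)$ is the convex hull of the limits of gradients at points tending to $y$. We use Fermat's rule, the sum rule and the identity $\partial^\circ(\phi^2/2)=\phi\,\partial^\circ\phi$, see Clarke (1983).

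### 2.2 Quasi distances

**Definition 2.1** Let $F(x,\cdot)$ be convex and positively homogeneous for each $x\in\mathbb R^n$. Suppose that, for some $\alpha,\beta,L>0$,
$$\alpha\|v\|\le F(x,v)\le\beta\|v\|,\qquad |F(x,v)-F(y,v)|\le L\|x-y\|\,\|v\|.$$
The associated *Finsler quasi distance* is
$$q(x,y)=\inf\int_0^1F(\gamma,\dot\gamma)\,dt,$$
where the infimum is over Lipschitz curves from $x$ to $y$. It is *reversible* if every $F(x,\cdot)$ is even. It is *Riemannian* if $F(x,v)^2=\langle G(x)v,v\rangle$ with $G(x)$ symmetric.

In the Riemannian case, $\alpha^2I\preceq G\preceq\beta^2I$ and $G$ is $2\beta L$-Lipschitz. Every asymmetric norm $F_0$ gives a Finsler quasi distance, namely $q(x,y)=F_0(y-x)$.

**Proposition 2.1** *There is $C=C(\alpha,\beta,L)$ such that:*

(i) *$\alpha\|y-x\|\le q(x,y)\le\beta\|y-x\|$ and $|q(x,y)-F(x,y-x)|\le C\|y-x\|^2$.*

(ii) *If $q$ is Riemannian and $\psi\in\partial^\circ q(x,\cdot)(y)$, then*
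$$\|q(x,y)\psi-G(y)(y-x)\|\le C\|y-x\|^2.$$

**Proof** (i) The first bounds are immediate. They show that only curves of Euclidean length at most $(\beta/\alpha)\|y-x\|$ matter. On such a curve, replacing $F(\gamma,\dot\gamma)$ by $F(x,\dot\gamma)$ changes the integral by at most $L(\beta/\alpha)^2\|y-x\|^2$. By Jensen's inequality, the segment minimizes the new integral.

(ii) The number $q^2(x,y)$ is the infimum of the energy $\int_0^1\langle G(\gamma)\dot\gamma,\dot\gamma\rangle dt$. Take a minimizing sequence of curves of constant speed with $\|\dot\gamma\|\le(\beta/\alpha)\|y-x\|$. They satisfy
$$\int_0^1G(\gamma)\dot\gamma\,dt=G(y)(y-x)+O(\|y-x\|^2).$$
Computing the energy of $\gamma(t)+th$ gives
$$q^2(x,y+h)\le q^2(x,y)+2\langle G(y)(y-x),h\rangle+2C\|h\|\,\|y-x\|^2+O(\|h\|^2).$$
This proves the estimate for the gradient of $q(x,\cdot)$, wherever it exists. The estimate is preserved by limits and convex combinations. □

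By the triangle inequality, $q(x,\cdot)$ is $\beta$-Lipschitz.

### 2.3 Two known results

**Proposition 2.2** *There is a constant $c_n$ with the following property. If $y^0,\dots,y^N\in\mathbb R^n$ satisfy $\|y^l-y^m\|\le\|y^k-y^m\|$ for all $k\le l\le m$, then*
$$\sum_k\|y^k-y^{k-1}\|\le c_n\operatorname{diam}\{y^0,\dots,y^N\}.$$

**Proof** See Daniilidis et al. (2015). □

**Proposition 2.3** *Let $H$ be a norm on $\mathbb R^n$, $n\ge3$. Suppose that for every $u\neq0$ there is $p\ne0$ such that $H(\xi+tp)\ge H(\xi)$ for all $\xi\perp u$ and $t\in\mathbb R$. Then $H$ comes from an inner product.*

**Proof** This is the Blaschke–Kakutani theorem in the form given by James (1947). □

## 3 The problem

We consider $\min\{f(x):x\in\mathbb R^n\}$ under the following assumptions.

**(H₁)** $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous and convex.

**(H₂)** $f$ is coercive.

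**(H₃)** $q$ is a Finsler quasi distance in the sense of Definition 2.1.

**Inexact proximal algorithm with quasi distance (IPAQ)**

*Initialization:* Take $x^0\in\operatorname{dom}f$, parameters $0<\lambda_-\le\lambda_k\le\lambda_+$, and errors $\epsilon_k,\sigma_k\ge0$ with
$$E:=\sum_{k\ge1}(\epsilon_k+\sigma_k^2)<+\infty.$$

*Main step:* For $k=1,2,\dots$, find $x^k$, $\varphi^k$ and $\psi^k\in\partial^\circ q(x^{k-1},\cdot)(x^k)$ such that

$$f(x^k)\le f(x^{k-1})-\frac{\lambda_k}2q^2(x^{k-1},x^k)+\epsilon_k,\tag{3.1}$$
$$\varphi^k\in\partial_{\epsilon_k}f(x^k),\tag{3.2}$$
$$\|\varphi^k+\lambda_kq(x^{k-1},x^k)\psi^k\|\le\sigma_kq(x^{k-1},x^k).\tag{3.3}$$

We use no stopping test, and we write $d^k=x^k-x^{k-1}$. An exact proximal step satisfies (3.1)–(3.3) with zero errors, so the iteration can always be continued, see Theorem 4.1 of Papa Quiroz et al. (2023). The next proposition is essentially their Theorem 6.1.

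**Proposition 3.1** *Under (H₁)–(H₃), the sequence $\{x^k\}$ is bounded, its accumulation points minimize $f$, and*
$$\sum_k\|d^k\|^2\le\frac{2}{\lambda_-\alpha^2}\big(f(x^0)-\min f+E\big).\tag{3.4}$$

**Proof** Summing (3.1) gives (3.4) and $f(x^k)\le f(x^0)+E$, so the sequence is bounded. Since $\|\psi^k\|\le\beta$, (3.3) gives $\varphi^k\to0$. Then (3.2) gives $f(x^k)\to\min f$, and lower semicontinuity concludes the proof. □

**Definition 3.1** We call $q$ *stable* if the following holds for every $f$ satisfying (H₁)–(H₂), every minimizer $\bar x$ and every $r>0$. There is $\delta>0$ such that each sequence of (IPAQ) with $x^0=\bar x$, $\lambda_k=1$ and $E\le\delta$ stays within distance $r$ of $\bar x$.

## 4 An area estimate for inexact descent sequences

In this section $x^0,\dots,x^N\in\mathbb R^n$ are arbitrary points and $f_0,\dots,f_N$ are arbitrary real numbers. Intervals consist of integers. We say that an index $m$ is *below* $[s,t]$ if $f_m\le f_k$ for all $k\in[s,t]$. Given numbers $\mu_k$, put
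$$D(s,t)=\operatorname{diam}\{x^s,\dots,x^t\},\qquad \mu(s,t)=\sum_{s<k\le t}\mu_k.$$

Vectors $x^{t_1}-x^{s_1},\dots,x^{t_i}-x^{s_i}$ with $s_1<t_1\le s_2<\dots\le s_i<t_i$ are called *successive increments*. Let $J_i(s,t)$ be the largest $\rho$ for which $[s,t]$ contains $i$ successive increments of length at least $\rho$, with $J_i(s,t)=0$ if $i>t-s$. Define
$$A(s,t)=\sum_{i\ge1}J_i(s,t)^2.$$

Jump counts of this kind are familiar in harmonic analysis (Jones et al., 2008). The next lemma, proved by the point removal argument of Young (1936), shows that $A$ plays the role of an area.

**Lemma 4.1** *If the vector field $\omega$ is $\Lambda$-Lipschitz on $\{x^s,\dots,x^t\}$, then*
$$\Big|\sum_{s<k\le t}\langle\omega(x^k),d^k\rangle-\langle\omega(x^t),x^t-x^s\rangle\Big|\le2\Lambda A(s,t).$$

**Proof** Consider a subsequence $y^0=x^s,\dots,y^m=x^t$ with $m\ge2$, and the sum $\sum_l\langle\omega(y^l),y^l-y^{l-1}\rangle$. Form $\lfloor m/2\rfloor$ disjoint pairs of adjacent increments. In at least one pair, both lengths are at most $J_{\lfloor m/2\rfloor}$. Removing the middle point $y^l$ of this pair changes the sum by
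$$|\langle\omega(y^{l+1})-\omega(y^l),y^l-y^{l-1}\rangle|\le\Lambda J_{\lfloor m/2\rfloor}^2.$$
Start from the full sequence and repeat until only the endpoints remain. □

**Lemma 4.2** *For each $M\ge1$ there is $\delta=\delta(n,M)>0$ with the following property. Suppose that $D(0,N)\le1$ and*
$$\|x^t-x^m\|^2\le\|x^s-x^m\|^2+\delta\quad\text{whenever $m$ is below }[s,t].$$
*Then there are at most $c_nM$ successive increments longer than $1/M$.*

**Proof** Let $k^*$ be the last index at which $f_0,\dots,f_k$ attain their minimum. The map $k\mapsto k^*$ is nondecreasing. Since $k^*$ is below $[k^*,k]$, we have $\|x^k-x^{k^*}\|^2\le\delta$. For $k\le l\le m$, the index $m^*$ is below $[k^*,l^*]$, so
$$\|x^{l^*}-x^{m^*}\|^2\le\|x^{k^*}-x^{m^*}\|^2+\delta.$$

Suppose that for arbitrarily small $\delta$ some sequence has $p=\lfloor c_nM\rfloor+1$ such increments. Replace each of their $2p$ endpoints $x^k$ by $x^{k^*}$, translate the first point to the origin, and pass to a limit as $\delta\to0$. The limit points satisfy the hypothesis of Proposition 2.2. Their diameter is at most $1$ and their length is at least $p/M>c_n$, a contradiction. □

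**Theorem 4.1** *There are $\theta\in(0,1/12]$ and $K>0$, depending only on $n$, with the following property. Suppose that $\mu_k\ge\|d^k\|^2$ for all $k$ and that*
$$\|x^t-x^m\|^2\le\|x^s-x^m\|^2+\theta D(s,t)\big(D(s,t)+\|x^s-x^m\|\big)+\mu(s,t)\tag{4.1}$$
*whenever $m$ is below $[s,t]$. Then*
$$A(0,N)\le K\big(D(0,N)^2+\mu(0,N)\big).$$

Applying Lemma 4.2 directly at every scale would count each $\mu_k$ once per scale. To avoid this, we charge $\mu_k$ in full only near the scales at which a new direction towards lower points appears. There are boundedly many such scales.

**Proof** Fix an integer $M\ge2$ with $c_nM+1\le M^2/2$. Choose $\theta\le1/12$ with $13\theta\le\delta(n,M)$, and an integer $\ell$ with $M^{-\ell}\le\theta^2$. Let $U$ be a finite $\theta$-net of the unit sphere. Write $\widehat v=v/\|v\|$. We may assume $D(0,N)>0$, and we set $\rho_j=M^{-j}D(0,N)$.

*Step 1: blocks and weights.* The only block of generation $0$ is $[0,N]$. Each block of generation $j$ is divided, from left to right, into maximal intervals on which the sequence has diameter at most $\rho_{j+1}$. These are its children, and they form generation $j+1$. Let $n_j\le N+1$ be the number of blocks of generation $j$.

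A block $W$ of generation $i$ *sees* $u\in U$ if there is an index $w$ below $W$ such that
$$\|x^w-x^k\|\ge\rho_i\quad\text{and}\quad\big\|\widehat{x^w-x^k}-u\big\|\le2\theta\qquad\text{for all }k\in W.$$
Let $j_u(k)\in\{0,1,\dots,\infty\}$ be the first generation in which the block containing $k$ sees $u$. For $k\ge1$ define
$$\pi_j(k)=\sum_{u:\ j_u(k)\le j+\ell}M^{j_u(k)-j},\qquad \nu_j(k)=\pi_j(k)\mu_k+\rho_j^2\,\mathbf 1_{\{\|d^k\|>\rho_{j+\ell}\}}.$$
Summing geometric series gives
$$\sum_{j\ge0}\nu_j(k)\le2|U|M^\ell\mu_k+2M^{2\ell}\|d^k\|^2\le K_1\mu_k,\tag{4.2}$$
where $K_1$ depends only on $n$. An interval $I$ inside a block of generation $j$ is *light* if
$$\sum_{k\in I,\ k>\min I}\nu_j(k)\le\theta\rho_j^2.$$

*Step 2: an inequality on light intervals.* Let $I$ be light, let $[s,t]\subset I$, and let $m\in I$ be below $[s,t]$. Put $z=x^m$. We claim that
$$\|x^t-z\|^2\le\|x^s-z\|^2+13\theta\rho_j^2.\tag{4.3}$$

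Rescale so that $\rho_j=1$. All distances within $I$ are then at most $1$. All steps within $I$ have length at most $\rho_{j+\ell}\le\theta^2$, since a longer step has weight at least $1$.

Call the blocks of generation $j+\ell$ *fine*. If $[s,t]$ contains no fine block, it meets at most two. Then $\|x^t-x^s\|\le3\theta^2$ and (4.3) holds. Otherwise, replace $[s,t]$ by the union of the fine blocks it contains. Each endpoint moves by at most $2\theta^2$, so the two squared distances change by at most $8\theta^2\le\theta$ in total. It remains to prove (4.3), with $12\theta$, when $[s,t]$ is a union of fine blocks.

For $k\in[s,t]$ with $\|z-x^k\|>2\theta$, choose $u_k\in U$ within $\theta$ of $\widehat{z-x^k}$. For $l$ in the fine block of $k$, we have $\|z-x^l\|\ge\theta^2$ and
$$\big\|\widehat{z-x^l}-\widehat{z-x^k}\big\|\le\frac{2\|x^l-x^k\|}{\|z-x^k\|}\le\theta.$$
Thus this fine block sees $u_k$, with $w=m$, and $j_{u_k}(k)\le j+\ell$.

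Call $k$ *fresh* if $\|z-x^k\|>2\theta$ and $j_{u_k}(k)>j$. A fresh index has $\pi_j(k)\ge1$. Let $b$ be the last index of $[s,t]$ that is not fresh, or $b=s$ if there is none. Lightness gives $\mu(b,t)\le\theta$, so (4.1) yields
$$\|x^t-z\|^2\le\|x^b-z\|^2+3\theta.\tag{4.4}$$
If $b=s$ or $\|z-x^b\|\le2\theta$, the claim follows.

In the remaining case, put $u=u_b$ and $i=j_u(b)\le j$. All indices of $I$ belong to the same blocks up to generation $j$. Hence $j_u(k)=i$ and $\pi_j(k)\ge1/\rho_i$ on $I$, and lightness gives $\mu(s,b)\le\theta\rho_i$.

Let $w$ be an index through which the block of generation $i$ containing $I$ sees $u$. Put $r=\|x^w-x^s\|\ge\rho_i\ge1$ and $v=x^b-x^s$. Since $w$ is below $[s,b]$, (4.1) gives
$$-2\langle v,x^w-x^s\rangle\le\|x^b-x^w\|^2-\|x^s-x^w\|^2\le\theta(1+r)+\theta\rho_i\le3\theta r.$$
The unit vectors $\widehat{x^w-x^s}$ and $\widehat{z-x^b}$ differ by at most $3\theta$. As $\|v\|\le1$ and $\|z-x^b\|\le1$, we obtain $\langle v,z-x^b\rangle\ge-9\theta/2$. Therefore
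$$\|x^s-z\|^2=\|x^b-z\|^2+2\langle v,z-x^b\rangle+\|v\|^2\ge\|x^b-z\|^2-9\theta.$$
Together with (4.4), this proves the claim.

*Step 3: counting blocks.* Divide a block $W$ of generation $j$, from left to right, into maximal light intervals. Their number $p$ satisfies
$$p\le1+\frac1{\theta\rho_j^2}\sum_{k\in W,\ k>\min W}\nu_j(k).$$
By (4.3) and Lemma 4.2, each of them contains at most $c_nM$ successive increments longer than $\rho_{j+1}$. At most $p-1$ successive increments cross from one light interval to another.

Each child of $W$ except the last supplies an increment longer than $\rho_{j+1}$, starting in that child and ending at the first index of the next. These increments are successive. So $W$ has at most $(c_nM+1)p$ children. Summing over $W$ and using the choice of $M$, we get
$$\rho_{j+1}^2n_{j+1}\le\frac12\rho_j^2n_j+\frac1{2\theta}\sum_k\nu_j(k).$$
The series $\Sigma=\sum_j\rho_j^2n_j$ converges, because $n_j\le N+1$. Summing over $j$ and using (4.2) gives
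$$\Sigma\le2D(0,N)^2+\frac{K_1}\theta\mu(0,N).$$

Finally, among $n_j$ successive increments, at least one lies within a block of generation $j$. Thus $J_i\le\rho_j$ for $i\ge n_j$, and $A(0,N)\le\sum_j\rho_j^2n_{j+1}\le M^2\Sigma$. □

## 5 The algorithm (IPAQ) for Riemannian distances

In this section $G$ is the matrix field of a Riemannian distance as in Definition 2.1. The following proposition replaces quasi-Fejér monotonicity.

**Proposition 5.1** *There are $\eta_0,C>0$, depending only on $n,\alpha,\beta,L$, with the following property. Let $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ be any function, let $\{x^k\}\subset\operatorname{dom}f$, and let $\mu_k\ge\|d^k\|^2$ satisfy*
$$\langle G(x^k)d^k,x^k-z\rangle\le\mu_k\quad\text{whenever } f(z)\le f(x^k),\ \|z-x^k\|\le1.\tag{5.1}$$
*Suppose that $f(\bar x)\le f(x^k)$ for all $k\ge k_0$, and that*
$$\eta^2:=\|x^{k_0}-\bar x\|^2+\sum_{k>k_0}\mu_k\le\eta_0^2.$$
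*Then, for all $t\ge k_0$,*
$$\|x^t-\bar x\|\le C\eta,\qquad\sum_{k_0<k\le t}\langle G(x^k)d^k,x^k-\bar x\rangle\ge-C\eta^2.\tag{5.2}$$

**Proof** Make the change of variables $x\mapsto G(\bar x)^{1/2}(x-\bar x)$. Transform $G$ accordingly, so that the left side of (5.1) is unchanged, and multiply $\mu_k$ by $\max\{1,\beta^2\}$. We may then assume that $\bar x=0$, that $G(0)=I$, and that (5.1) holds for $\|z-x^k\|\le\alpha$.

Take $\theta$ and $K$ from Theorem 4.1 and put $\kappa=\theta/(14(K+1))$. Let $B$ be the closed ball about $0$ of radius $R\le\alpha/2$, where $R\operatorname{Lip}(G)\le\kappa$. Take $\eta_0=R/4$ in the new variables.

Suppose that $x^{k_0},\dots,x^N\in B$. We claim that, for $k_0\le s\le t\le N$ and $z\in B$, with $D=D(s,t)$,
$$\|x^t-z\|^2\le\|x^s-z\|^2+2\sum_{s<k\le t}\langle G(x^k)d^k,x^k-z\rangle+\theta D\big(D+\|x^s-z\|\big)+\mu(s,t).\tag{5.3}$$

We use induction on $t-s$, the case $t=s$ being trivial. By the induction hypothesis and (5.1), the points $x^s,\dots,x^{t-1}$ satisfy (4.1) with $f_k=f(x^k)$ and errors $3\mu_k$. Also, $J_1(s,t)=D$ and $J_{i+1}(s,t)\le J_i(s,t-1)$. Theorem 4.1 therefore gives
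$$A(s,t)\le(K+1)D^2+3K\mu(s,t).$$

The field $\omega(x)=(G(x)-I)(x-z)$ is $3\kappa$-Lipschitz on $B$, and $\|\omega(x)\|\le\kappa\|x-z\|$ there. By Lemma 4.1 and the choice of $\kappa$,
$$2\Big|\sum_{s<k\le t}\langle\omega(x^k),d^k\rangle\Big|\le2\kappa D\big(D+\|x^s-z\|\big)+12\kappa A(s,t)\le\theta D\big(D+\|x^s-z\|\big)+\mu(s,t).$$
On the other hand,
$$\|x^k-z\|^2-\|x^{k-1}-z\|^2\le2\langle d^k,x^k-z\rangle=2\langle G(x^k)d^k,x^k-z\rangle-2\langle\omega(x^k),d^k\rangle.$$
Summing over $k$ proves (5.3).

Now take $z=0$ and $s=k_0$, and let $r=\max_{k_0\le k\le N}\|x^k\|$. From (5.1) and (5.3),
$$r^2\le3\eta^2+6\theta r^2\le3\eta^2+r^2/2.$$
Thus $r^2\le6\eta^2$. Since $\|d^{N+1}\|\le\eta$, we get $\|x^{N+1}\|\le4\eta\le R$. By induction on $N$, the sequence never leaves $B$ and the first bound in (5.2) holds. The second follows from (5.3). □

**Theorem 5.1** *Assume (H₁)–(H₃) and let $q$ be Riemannian.*

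(i) *Every sequence generated by (IPAQ) converges to a minimizer of $f$.*

(ii) *There are $E_0,C>0$, depending only on $n,\alpha,\beta,L,\lambda_-$, such that $\sup_k\|x^k-x^0\|\le C\sqrt E$ whenever $x^0$ is a minimizer and $E\le E_0$. In particular, $q$ is stable.*

**Proof** Let $f(z)\le f(x^k)$ and $\|z-x^k\|\le1$. By (3.2), $\langle\varphi^k,z-x^k\rangle\le\epsilon_k$. Then (3.3) gives
$$\lambda_k\langle q(x^{k-1},x^k)\psi^k,x^k-z\rangle\le\epsilon_k+\beta\sigma_k\|d^k\|.$$
By Proposition 2.1(ii), condition (5.1) holds with
$$\mu_k=C(\epsilon_k+\sigma_k^2+\|d^k\|^2),\qquad C\ge1.$$
These numbers are summable by (3.4).

(i) By Proposition 3.1, some subsequence converges to a minimizer $\bar x$. Taking $k_0$ far along this subsequence makes $\eta$ arbitrarily small in Proposition 5.1. Hence $x^k\to\bar x$.

(ii) Here (3.4) gives $\sum_k\mu_k\le CE$. Apply Proposition 5.1 with $k_0=0$ and $\bar x=x^0$. □

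## 6 The algorithm (IPAQ) for non-Riemannian quasi distances

A step from $x$ to $y$ is *admissible with error $\epsilon$* if it satisfies (3.1)–(3.3) with $\lambda_k=1$, $\sigma_k=0$ and $\epsilon_k=\epsilon$.

Given a subspace $T$, let $S$ be its closed unit ball and $P$ the orthogonal projection onto $T^\perp$. Put
$$f_T=\tfrac12\operatorname{dist}(\cdot,S)^2.$$
This function is convex, coercive and semialgebraic, and its gradient is Lipschitz.

**Lemma 6.1** *Suppose that $\|y\|\le1$ and that $q(x,y)\,\partial^\circ q(x,\cdot)(y)$ meets $T^\perp$. Then the step from $x$ to $y$ is admissible for $f_T$ with error*
$$\|Py\|^2+(\beta^2+\beta^4)\|y-x\|^2.$$

**Proof** We have $f_T(y)=\frac12\|Py\|^2$. For $\varphi\in T^\perp$ and any $z$,
$$f_T(z)\ge\tfrac12\|Pz\|^2\ge\langle\varphi,z\rangle-\tfrac12\|\varphi\|^2=f_T(y)+\langle\varphi,z-y\rangle-\tfrac12\|Py-\varphi\|^2.\tag{6.1}$$
Take $\varphi=-q(x,y)\psi\in T^\perp$, whose norm is at most $\beta^2\|y-x\|$. This gives (3.2) and (3.3). The stated error also bounds $f_T(y)+\frac12q^2(x,y)$, which gives (3.1). □

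Fix a base point, which we take to be the origin. Put
$$F_0=F(0,\cdot),\qquad H(\xi)=\max\{\langle\xi,v\rangle:F_0(v)\le1\}.$$
Call $\xi\ne0$ *regular* if $H$ is differentiable at $\xi$. By conjugacy, $V(\xi)=H(\xi)\nabla H(\xi)$ is then the unique minimizer of $\frac12F_0^2-\langle\xi,\cdot\rangle$, and $\langle\xi,V(\xi)\rangle=H(\xi)^2>0$.

A *$(\xi,h)$-move* from $x$ goes to a minimizer $y$ of $\frac12q^2(x,\cdot)-h\langle\xi,\cdot\rangle$. By Fermat's rule, $h\xi\in q(x,y)\,\partial^\circ q(x,\cdot)(y)$.

**Lemma 6.2** *For each regular $\xi$ and $\delta>0$ there is $r>0$ such that every $(\xi,h)$-move with $\|x\|\le r$ and $0<h\le r$ satisfies*
$$\|y-x-hV(\xi)\|\le\delta h.$$

**Proof** The vector $(y-x)/h$ minimizes $v\mapsto\frac12h^{-2}q^2(x,x+hv)-\langle\xi,v\rangle$, and its norm is at most $2\|\xi\|/\alpha^2$. By Proposition 2.1(i), these functions converge locally uniformly to $\frac12F_0^2-\langle\xi,\cdot\rangle$ as $(x,h)\to0$. The limit has the unique minimizer $V(\xi)$. □

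**Lemma 6.3** *Let $n\ge3$ and suppose that $F_0$ does not come from an inner product.*

(i) *If $F_0$ is even, there are a unit vector $u$ and regular $\xi_1,\dots,\xi_n\perp u$ such that $V(\xi_1),\dots,V(\xi_n)$ span $\mathbb R^n$.*

(ii) *If $F_0$ is not even, there is a unit vector $\xi$ such that $\pm\xi$ are regular, $V(\xi)$ and $V(-\xi)$ are linearly independent, and a combination of them with positive coefficients is orthogonal to $\xi$.*

**Proof** (i) By the theorems of Rademacher and Fubini, regular points are dense in $u^\perp$ for almost every unit $u$. If the assertion fails, each such $u$ has a unit vector $p$ orthogonal to $\nabla H(\xi)$ for all regular $\xi\perp u$. Convexity and density give $H(\xi+tp)\ge H(\xi)$ for all $\xi\perp u$ and $t\in\mathbb R$. By compactness, such a $p$ exists for every $u$. Proposition 2.3 then shows that $H$, and hence $F_0$, comes from an inner product, a contradiction.

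(ii) The function $\log H(\xi)-\log H(-\xi)$ is locally Lipschitz and nonconstant on the connected set $\mathbb R^n\setminus\{0\}$. So there is a unit $\xi$, with $\pm\xi$ regular, at which its gradient
$$\frac{V(\xi)}{H(\xi)^2}+\frac{V(-\xi)}{H(-\xi)^2}$$
is nonzero. This gradient is orthogonal to $\xi$, whereas $V(\xi)$ is not. Thus $V(\xi)$ and $V(-\xi)$ cannot be parallel. □

**Theorem 6.1** *Assume (H₃), let $n\ge3$, and suppose that $F_0$ does not come from an inner product. There are a subspace $T$ and constants $r,C>0$ with the following property. For every large $k_0$, (IPAQ) applied to $f_T$ with*
$$x^0=0,\qquad\lambda_k=1,\qquad\sigma_k=0,\qquad\epsilon_k=C(k+k_0)^{-2}$$
*can generate a sequence with $\sup_k\|x^k\|\ge r/2$. In particular, $q$ is not stable. If $F_0$ is even, the sequence can be chosen not to converge.*

**Proof** Put $h_k=1/(k+k_0)$. We use the following observation. If $c,Q>0$, $k_0\ge Q/c$, $\Delta_0=0$ and
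$$\Delta_k\le\max\{Qh_k,\ \Delta_{k-1}-ch_k\},\tag{6.2}$$
then $\Delta_k\le Qh_k$. This follows by induction from $Q(h_{k-1}-h_k)\le ch_k$.

*Case 1: $F_0$ is even.* Take $u$ and $\xi_i$ from Lemma 6.3(i), and let $T=\mathbb Ru$. Since $V(-\xi_i)=-V(\xi_i)$, there is $c>0$ such that
$$\max_{i,\pm}\langle V(\pm\xi_i),v\rangle\ge4c\|v\|\quad\text{for all }v.$$
Choose $r\le1/2$ so that Lemma 6.2 holds with $\delta=c$ for all $\pm\xi_i$. As $\sum h_k=\infty$, there are points $p^k$ of the segment $[-ru/2,ru/2]$ that visit both endpoints infinitely often, with $p^0=0$ and $\|p^k-p^{k-1}\|\le ch_k$.

Given $x^{k-1}$, put $v=p^{k-1}-x^{k-1}$. Choose $\xi\in\{\pm\xi_i\}$ maximizing $\langle V(\xi),v\rangle$, and make a $(\xi,h_k)$-move to $x^k$. As long as $\|x^{k-1}\|\le r$,
$$\Delta_k:=\|p^k-x^k\|\le\|v-h_kV(\xi)\|+2ch_k.$$
For $v\neq0$ we also have
$$\|v-h_kV(\xi)\|\le\|v\|-4ch_k+\frac{h_k^2\|V(\xi)\|^2}{2\|v\|}.$$
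So $\Delta_k\le\Delta_{k-1}-ch_k$ when $\|v\|\ge h_k\max_i\|V(\xi_i)\|^2/(2c)$. Otherwise $\Delta_k\le Qh_k$, for a constant $Q$ independent of $k_0$. Thus (6.2) holds.

For large $k_0$, induction gives $\Delta_k\le Qh_k\le r/2$ and $\|x^k\|\le r$ for all $k$. Both $ru/2$ and $-ru/2$ are accumulation points. Since $\|Px^k\|\le\Delta_k$, Lemma 6.1 shows that step $k$ is admissible with error $Ch_k^2$.

*Case 2: $F_0$ is not even.* Take $\xi$ from Lemma 6.3(ii) and let $T=\xi^\perp$. Choose $w$ with $\langle w,V(\pm\xi)\rangle=2$. From $x^{k-1}$, make a $(\xi,h_k)$-move if $\langle\xi,x^{k-1}\rangle\le0$, and a $(-\xi,h_k)$-move otherwise.

By Lemma 6.2, there are $r\le1/2$ and $c,Q>0$ such that the following holds for large $k_0$, as long as $\|x^{k-1}\|\le r$. The move increases $\langle w,x\rangle$ by at least $h_k$, and it changes $\langle\xi,x\rangle$, with the chosen sign, by an amount in $[ch_k,Qh_k]$.

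Hence $\Delta_k=|\langle\xi,x^k\rangle|$ satisfies (6.2), and these steps are admissible with errors $Ch_k^2$ by Lemma 6.1. Since $\sum h_k=\infty$, the sequence leaves the ball of radius $r$. From then on, take exact proximal steps.

In both cases $E\le C/k_0$ is arbitrarily small, while $r$ is fixed. □

In Case 2 the drift has only one direction. A different function turns it into an oscillation.

**Theorem 6.2** *Let $n\ge3$ and $q(x,y)=F_0(y-x)$, where $F_0$ is an asymmetric norm that is differentiable away from $0$ and not even. Then there are a function satisfying (H₁)–(H₂) and a nonconvergent sequence of (IPAQ) with $\lambda_k=1$ and $\sigma_k=0$.*

**Proof** The function $\Phi=\frac12F_0^2$ is of class $C^1$. A step $v$ from $x$ is admissible with error $\epsilon$ exactly when
$$-\nabla\Phi(v)\in\partial_\epsilon f(x+v),\qquad f(x+v)+\Phi(v)\le f(x)+\epsilon.$$
These conditions do not depend on the choice of linear coordinates.

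By Lemma 6.3(ii), there are positive multiples $v_\pm$ of $V(\pm\xi)$ whose sum $\bar v$ satisfies $\bar v\perp\xi$ and $F_0(-\bar v)=1$. The vectors $\nabla\Phi(v_\pm)$ are multiples of $\xi$. Choose $u\ne0$ orthogonal to $\xi$ and to $\nabla\Phi(-\bar v)$. It is independent of $\bar v$, because $\langle\nabla\Phi(-\bar v),-\bar v\rangle=1$. Use coordinates $(t,y,w)\in\mathbb R\times\mathbb R\times\mathbb R^{n-2}$ in which $u=(1,0,0)$ and $\bar v=(0,1,0)$. The linear form $\langle\xi,\cdot\rangle$ then depends only on $w$.

For $j\ge1$, put
$$b_j=10^{-j},\qquad v_j=(-1)^j\delta_ju-\bar v,\qquad \ell_j(t,y)=-\langle\nabla\Phi(v_j),tu+y\bar v\rangle.$$
Here $\delta_j\in(0,1]$ is so small that $|\ell_j(t,y)-y|\le b_j$ on $[-2,2]^2$. Take large integers $m_j$ with $m_{j+1}\ge3m_j$, $m_j\delta_j\ge2^j$ and $m_jb_j\ge1+\|v_+\|$. Define
$$f(t,y,w)=g(t,y)+\tfrac12\|w\|^2,\qquad g=\sup_jm_j^{-2}\max\{\ell_j-2b_j,0\}\ \text{ on }[-2,2]^2,$$
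with $g=+\infty$ outside the square. Then (H₁) and (H₂) hold.

On the square, $y-3b_i\le\ell_i-2b_i\le y-b_i$ for every $i$. Consequently $0\le g\le m_j^{-2}$ where $y\le5b_j$, and $g=m_j^{-2}(\ell_j-2b_j)$ on the strip $4b_j\le y\le5b_j$.

From $(t,4b_j,0)$, with $|t|\le3/2$, perform the following cycle.

- Take the steps $v_+/m_j$ and $v_-/m_j$. For these, $-\nabla\Phi$ has no $(t,y)$ component. Since $g\le m_j^{-2}$ and $\|w\|=O(1/m_j)$ at the new points, each step is admissible with error $O(m_j^{-2})$.
- Take $m_j$ steps equal to $m_j^{-2}v_j$. They stay in the strip and decrease $f$. The $(t,y)$ component of $-\nabla\Phi(m_j^{-2}v_j)$ is the exact subgradient $m_j^{-2}\nabla\ell_j$ of $g$. So each step is admissible with error $O(m_j^{-4})$.

The cycle ends at $(t+(-1)^j\delta_j/m_j,\,4b_j,\,0)$ and has total error $O(m_j^{-2})$. All implied constants are independent of $j$.

Start from $(0,4b_1,0)$. In stage $j$, repeat the cycle until $(-1)^jt\ge1$. This takes $O(m_j/\delta_j)$ cycles, with total error $O(2^{-j})$. Then move in one step to $(t,4b_{j+1},0)$. Since $\operatorname{dom}g$ is bounded, this step is admissible with error $O(b_j)$. The errors are summable, and $t$ crosses $[-1,1]$ infinitely often. □

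**Corollary 6.1** *Assume (H₃) and let $n\ge3$. Then $q$ is stable if and only if it is Riemannian. If $q$ is reversible, or is given by a single asymmetric norm differentiable away from $0$, these properties are also equivalent to the convergence of every sequence of (IPAQ) for every $f$ satisfying (H₁)–(H₂).*

**Proof** Combine Theorems 5.1, 6.1 and 6.2. For the converse implications, place the origin at a point where the norm does not come from an inner product. □

**Remark 6.1** Theorem 5.1 fails for a constant tolerance $\sigma_k=\sigma>0$, even in the Euclidean plane. Let $T$ be the first axis. From a point of $T$ near the origin, take the step $(\pm\sigma h,h)$ with $\varphi=(0,-h)$, and then $(\pm\sigma h,-h)$ with $\varphi=(0,h)$. Both satisfy (3.3). By (6.1), their scalar errors for $f_T$ are $O(h^2)$. The net displacement is $\pm2\sigma h$. With $h=1/(i+k_0)$ in the $i$-th pair, suitable signs make the sequence oscillate forever.

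**Remark 6.2** Theorem 5.1 also fails for metrics that are only Hölder continuous, of any exponent $\gamma<1$. On $\mathbb R\times\mathbb R^2$, consider the uniformly elliptic metric
$$(dt-\langle b(y),dy\rangle)^2+\|dy\|^2,\qquad b(y)=\min\{\|y\|,1\}^\gamma\,\frac{(-y_2,y_1)}{\|y\|},\quad b(0)=0.$$
The distance from $(t,y)$ to $(t',y')$ is at least $\|y'-y\|$, with equality if $t'-t$ is the integral of $b$ along $[y,y']$. Such a step is therefore a $((0,y'-y),1)$-move. Lemma 6.1, which does not use the constant $L$, applies to it with $T$ the first axis.

Going around the triangle with vertices $0,(h,0),(0,h)$ has error $O(h^2)$. It changes $t$ by $\pm ch^{1+\gamma}$, according to orientation, where $c>0$. The sizes $h_i=(i+k_0)^{-1/(1+\gamma)}$ give summable errors and permit endless oscillation.

## 7 Applications

### 7.1 The subgradient method with a point dependent metric

**Theorem 7.1** *Let $X\subset\mathbb R^n$ be compact and convex, let $f:\mathbb R^n\to\mathbb R$ be convex, and let $G$ be as in Sect. 5. Let $\tau_k>0$ satisfy $\sum\tau_k=\infty$ and $\sum\tau_k^2<\infty$. From $x^0\in X$, define*
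$$x^{k}=\operatorname*{arg\,min}_{x\in X}\Big\{\tau_k\langle\varphi^{k},x\rangle+\tfrac12\langle G(x^{k-1})(x-x^{k-1}),x-x^{k-1}\rangle\Big\},\qquad\varphi^{k}\in\partial f(x^{k-1}).$$
*Then $\{x^k\}$ converges to a minimizer of $f$ on $X$.*

**Proof** Optimality gives
$$\langle G(x^{k-1})d^k,x^k-z\rangle\le\tau_k\langle\varphi^k,z-x^k\rangle\qquad(z\in X).$$
The subgradients are bounded on $X$, so $z=x^{k-1}$ gives $\|d^k\|\le C\tau_k$. Since $f$ and $G$ are Lipschitz on $X$,
$$\langle G(x^k)d^k,x^k-z\rangle\le\tau_k\big(f(z)-f(x^k)\big)+C\tau_k^2\qquad(z\in X).\tag{7.1}$$
Thus (5.1) holds with $\mu_k=C\tau_k^2$, once $f$ is set to $+\infty$ outside $X$.

Let $\bar x$ be an accumulation point with $f(\bar x)=\liminf f(x^k)$. If it is not a minimizer, convexity gives $z\in X$ with $\|z-\bar x\|<\eta_0/2$ and $f(z)<f(\bar x)$. Proposition 5.1 applies at $z$ for a suitable large $k_0$, so the partial sums of the left side of (7.1) are bounded below. Those of the right side tend to $-\infty$, a contradiction.

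Hence $\bar x$ is a minimizer, and Proposition 5.1 gives $x^k\to\bar x$ as in Theorem 5.1. □

### 7.2 When does the traveler stop?

In the location model of Papa Quiroz et al. (2023), $f$ measures a traveler's dissatisfaction and $q$ the cost of travel. Theorem 5.1 says that, with convex coercive dissatisfaction and Lipschitz Riemannian costs, a finite total error cannot prevent the traveler from settling.

Their piecewise linear costs behave differently, already in the plane. For $c^+,c^->0$, let
$$q(x,y)=\sum_{i=1}^2\max\{c^+(y_i-x_i),\,c^-(x_i-y_i)\},\qquad T=\{x_1+x_2=0\}.$$
For the steps $(h,0)$ and $(0,h)$ we may take $\psi=(c^+,c^+)\in T^\perp$. For their opposites we may take $\psi=-(c^-,c^-)\in T^\perp$.

By Lemma 6.1, a traveler on $T$ near the origin can therefore move by either $(h,-h)$ or $(-h,h)$ in two steps, with error $O(h^2)$ for $f_T$. With $h=1/(i+k_0)$ in the $i$-th pair, the total error is as small as desired. Yet the traveler can go back and forth forever along a fixed segment of optimal locations.

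## 8 Conclusions

For coercive convex functions, the convergence of the proximal point method under summable scalar errors extends from the Euclidean distance to every uniformly elliptic Lipschitz Riemannian metric. The area estimate of Theorem 4.1 takes the place of both Fejér monotonicity and finite length. In dimension at least three, these metrics are exactly the stable members of the Finsler class considered here.

Some questions remain open. For nonreversible norms that vary with the point or are not differentiable, we have proved instability but, in general, not the existence of a nonconvergent sequence. We have not classified the stable quasi distances in the plane, where Proposition 2.3 is unavailable. Finally, the constants of Theorem 4.1 come from a compactness argument, and explicit values would be useful.

## References

Alvarez, F., Bolte, J., & Brahic, O. (2004). Hessian Riemannian gradient flows in convex programming. *SIAM Journal on Control and Optimization*, 43, 477–501.

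Attouch, H., Bolte, J., & Svaiter, B. F. (2013). Convergence of descent methods for semi-algebraic and tame problems. *Mathematical Programming*, 137, 91–129.

Bento, G. C., & Soubeyran, A. (2015). A generalized inexact proximal point method for nonsmooth functions that satisfies Kurdyka Łojasiewicz inequality. *Set-Valued and Variational Analysis*, 23, 501–517.

Bolte, J., Daniilidis, A., Ley, O., & Mazet, L. (2010). Characterizations of Łojasiewicz inequalities: Subgradient flows, talweg, convexity. *Transactions of the American Mathematical Society*, 362, 3319–3363.

Clarke, F. H. (1983). *Optimization and nonsmooth analysis*. Wiley.

Combettes, P. L., & Vũ, B. C. (2013). Variable metric quasi-Fejér monotonicity. *Nonlinear Analysis*, 78, 17–31.

Correa, R., & Lemaréchal, C. (1993). Convergence of some algorithms for convex minimization. *Mathematical Programming*, 62, 261–275.

Daniilidis, A., David, G., Durand-Cartagena, E., & Lemenant, A. (2015). Rectifiability of self-contracted curves in the Euclidean space and applications. *Journal of Geometric Analysis*, 25, 1211–1239.

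Daniilidis, A., Deville, R., & Durand-Cartagena, E. (2019). Metric and geometric relaxations of self-contracted curves. *Journal of Optimization Theory and Applications*, 182, 81–109.

Ferreira, O. P., & Oliveira, P. R. (2002). Proximal point algorithm on Riemannian manifolds. *Optimization*, 51, 257–270.

James, R. C. (1947). Inner products in normed linear spaces. *Bulletin of the American Mathematical Society*, 53, 559–564.

Jones, R. L., Seeger, A., & Wright, J. (2008). Strong variational and jump inequalities in harmonic analysis. *Transactions of the American Mathematical Society*, 360, 6711–6742.

Kiwiel, K. C. (1997). Proximal minimization methods with generalized Bregman functions. *SIAM Journal on Control and Optimization*, 35, 1142–1168.

Manselli, P., & Pucci, C. (1991). Maximum length of steepest descent curves for quasi-convex functions. *Geometriae Dedicata*, 38, 211–227.

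Martinet, B. (1970). Régularisation d'inéquations variationnelles par approximations successives. *Revue Française d'Informatique et de Recherche Opérationnelle*, 4, 154–158.

Moreno, F. G., Oliveira, P. R., & Soubeyran, A. (2012). A proximal algorithm with quasi distance. Application to habit's formation. *Optimization*, 61, 1383–1403.

Ohta, S., & Sturm, K.-T. (2012). Non-contraction of heat flow on Minkowski spaces. *Archive for Rational Mechanics and Analysis*, 204, 917–944.

Papa Quiroz, E. A., Soubeyran, A., & Oliveira, P. R. (2023). Coercivity and generalized proximal algorithms: application—traveling around the world. *Annals of Operations Research*, 321, 451–467.

Richtárik, P., & Qian, X. (2026). Broximal gradient descent in general norms: Convergence without Fejér monotonicity. arXiv:2611.24645.

Stepanov, E., & Teplitskaya, Y. (2017). Self-contracted curves have finite length. *Journal of the London Mathematical Society*, 96, 455–481.

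Young, L. C. (1936). An inequality of the Hölder type, connected with Stieltjes integration. *Acta Mathematica*, 67, 251–282.
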